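\documentclass{article}
\usepackage{amsfonts,amsthm,amssymb,mathtools,hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\dens}{dens}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the structure of the ambiguities in Gabor phase retrieval from lattice samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

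\begin{document}
\maketitle

\begin{abstract}
Gabor magnitudes on a lattice never determine all square integrable signals. We describe how uniqueness fails. Suppose that two signals have the same Gabor magnitudes on a lattice of density greater than two. We prove that the quotient of their Bargmann transforms has $O(r)$ poles in the disc of radius $r$ if and only if it equals $P/P^\sharp$, where $P$ is a Laurent polynomial in two exponentials attached to the lattice and $P^\sharp$ has the conjugate coefficients. If one of the transforms has $O(r)$ zeroes, density greater than one suffices. For such signals, which include those of any exponential type and all time-limited or bandlimited ones, we find all solutions in $L^2(\bbR)$ and give a sharp finite bound on their number. The underlying rigidity theorem holds in every dimension and needs data on only a positive proportion of the lattice. The linear rate is optimal: at any faster rate there are counterexamples that not even an infinite series $P$ of Gaussian atoms produces.
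\end{abstract}

\paragraph{Keywords} Phase retrieval, Gabor transform, Fock space, exponential sums, lattices, Fekete points

\section{Introduction}

Given a lattice $\Lambda\subset\bbC$ and an entire function $g$, we look for all entire functions $f$ of at most Gaussian growth such that $\abs f=\abs g$ on $\Lambda$.

The motivation is \emph{Gabor phase retrieval}, the reconstruction of a signal $u\in L^2(\bbR)$ from samples of the modulus of
\[
 \calG u(x,\omega):=2^{1/4}\int_\bbR u(t)\rme^{-\pi(t-x)^2-2\pi\rmi t\omega}\dd t .
\]
The Bargmann transform turns this into the problem above, with $f$ and $g$ in the Fock space $\calF^2$ (Section~\ref{sec:fock}). We call $f\in\calF^2$ a \emph{solution for $g$} if $\abs f=\abs g$ on $\Lambda$. We write $f\sim g$ if $f=\tau g$ for a constant $\tau$ of modulus one, and we call $g$ \emph{recoverable} if $f\sim g$ for all its solutions $f$.

Wellershoff \cite{W25} proved that the recoverable functions are dense when $\Lambda$ has density greater than one, and he asked for an exact description of the set that they form. Several constructions of counterexamples are known. A description requires a converse, which says that every ambiguity has a prescribed form. We prove such a converse. On lattices, it answers the question within a class that contains all signals treated in \cite{W25}, with no restriction on their type.

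\subsection{Earlier work on ambiguities in phase retrieval}

For magnitudes on a whole line, the ambiguities were found by Akutowicz \cite{Ak} and Walther \cite{Wa}: one reflects some of the zeroes in the line. Two lines and families of equidistant parallel lines are treated in \cite{W22}. These results rest on Schwarz reflection, which is not available on a discrete set. In discrete Fourier phase retrieval in several variables, the ambiguities come from reflecting irreducible factors of a polynomial \cite{BS,Ha}. There, both signals are polynomials by assumption.

That Gabor phase retrieval fails on every lattice was shown by Alaifari and Wellershoff \cite{AW}. Grohs and Liehr \cite{GL1,GL2} obtained counterexamples for general windows by conjugating the coefficients of shift-invariant expansions. The counterexamples are dense, while the Gaussian is recoverable \cite{ABSW}. Uniqueness for all signals can be restored by leaving the class of lattices \cite{GLR}, and even on a uniformly discrete set \cite{DGLT}.

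The closest work is \cite{W25}. For uniformly discrete sets of lower density greater than one, it proves that polynomials are recoverable. Under geometric conditions on the set, it proves the same for functions of sufficiently small exponential type. The smallness allows one to pass from the samples to two full lines by a Carlson-type theorem. For larger type this step fails and counterexamples appear. As far as we know, it was open even whether a function of exponential type has only finitely many inequivalent solutions.

\subsection{Main results}

Let $\Lambda\subset\bbC^d$ be a shifted lattice of full rank $m:=2d$, and fix $z_0\in\Lambda$. The set
\[
 \Gamma=\Gamma(\Lambda):=\{\gamma\in\bbC^d \mid \Im(\gamma\cdot(\lambda-z_0))\in\pi\bbZ\text{ for all }\lambda\in\Lambda\}
\]
is a lattice of rank $m$. Let $\calP$ be the ring of finite sums
\[
 P(z)=\sum_{\gamma\in\Gamma}c_\gamma\rme^{\gamma\cdot(z-z_0)},\qquad\text{and put}\qquad
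 P^\sharp(z):=\sum_{\gamma\in\Gamma}\overline{c_\gamma}\,\rme^{\gamma\cdot(z-z_0)} .
\]
If $\gamma_1,\dots,\gamma_m$ is a basis of $\Gamma$, then $\calP$ is the ring of Laurent polynomials in the algebraically independent functions $X_j:=\rme^{\gamma_j\cdot(z-z_0)}$. In particular, it has unique factorisation. The $X_j$ are real on $\Lambda$, so $P^\sharp=\overline P$ there.

We call a meromorphic function $P/P^\sharp$, with $0\ne P\in\calP$, a \emph{flip} of $\Lambda$. The representation is \emph{reduced} if $P$ and $P^\sharp$ are coprime. This can always be arranged: write $P=A-\rmi B$, where $A$ and $B$ have real coefficients, and cancel their greatest common divisor. That flips produce counterexamples is elementary, and is the mechanism of \cite{AW,GL1,GL2}. Our main theorem is the converse.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Lambda\subset\bbC$ be a shifted lattice of density $D>1$, and let $f,g\in\calF^2(\bbC)\setminus\{0\}$ satisfy $\abs f=\abs g$ on $\Lambda$. Then $f/g$ has $O(r)$ poles in $B_r$ if and only if it is a flip of a shifted lattice $\Lambda_*\subset\Lambda$. One can take $\Lambda_*=\Lambda$ if $D>2$, or if $g$ has $O(r)$ zeroes in $B_r$.
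\end{theorem}

For $d=1$, let $w=w(\Lambda)$ be the covolume of $\Lambda$ divided by its minimal distance. This is the largest spacing of equidistant parallel lines that cover $\Lambda$. We have $\Gamma=\pi D\,\overline{(\Lambda-z_0)}$, so the shortest nonzero vectors of $\Gamma$ have length $\pi/w$. Let $n_g(r)$ be the number of zeroes of $g$ in $B_r$.

\begin{theorem}[All solutions]\label{thm:list}
Let $\Lambda\subset\bbC$ be a shifted lattice of density $D>1$, and let $g\in\calF^2(\bbC)\setminus\{0\}$ satisfy $\nu:=\limsup_{r\to\infty}n_g(r)/r<\infty$.
\begin{enumerate}
\item The solutions for $g$ are exactly the functions $f=gP/P^\sharp$, with $P/P^\sharp$ a reduced flip of $\Lambda$, which are entire and satisfy $\abs f=\abs g$ at the finitely many zeroes of $P$ in $\Lambda$.
\item Up to global phase, there are at most $2^{\lfloor\nu w\rfloor}$ solutions. This bound is attained for every integer value of $\nu w$.
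\end{enumerate}
\end{theorem}

In particular, $g$ is recoverable if $\nu w<1$. The hypothesis $\nu<\infty$ holds for all functions of exponential type. It also holds for the Bargmann transforms of time-limited and bandlimited signals, which are functions of exponential type multiplied by $\rme^{\mp\pi z^2/2}$. Nothing is assumed about the competing signal.

\begin{example}[cf.~Corollary~\ref{cor:atoms}]
Let $\Lambda=a(\bbZ+\rmi\bbZ)$ with $0<a<1$, and put $X=\rme^{\pi z/a}$ and $Y=\rme^{\pi\rmi z/a}$. Then $1+X+Y$ is recoverable, whereas $\rmi+X+Y$ has exactly one further solution up to phase, namely $-\rmi+X+Y$. Adding a single term $\rme^{\zeta z}$ with $\zeta\notin\Gamma$ restores uniqueness.
\end{example}

Both theorems rest on a rigidity result that holds in every dimension and for lattices of every density. We write $\dens S$ for the upper density of a subset $S$ relative to $\Lambda$.

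\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\Lambda\subset\bbC^d$ be a shifted lattice, and let $F,G$ be nonzero entire functions of exponential type. Suppose that $\abs F=\abs G$ on a set $S\subset\Lambda$ with $\dens S>0$. Then $F/G$ is a flip of a shifted lattice $\Lambda_*\subset\Lambda$ with $\dens(S\setminus\Lambda_*)=0$. In particular, $\Lambda_*=\Lambda$ if $\dens S>1/2$.
\end{theorem}

Corollary~\ref{cor:dim} applies this to signals on $\bbR^d$. The main new step is a bound for the dimension of a space of functions whose values have the same argument modulo $\pi$ at each point of $S$ (Proposition~\ref{prop:dim}). It allows us to use Siegel's counting argument for function fields of compact manifolds \cite{Si}, which shows that $F/G$ is algebraic over $\calP$. An argument of Ritt \cite{R1} then makes it a quotient of exponential sums.

We do not classify the ambiguities with more than linearly many poles. Our last result shows that flips cannot do so, even if $P$ is allowed to be an infinite series.

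\begin{theorem}[The linear rate is optimal]\label{thm:sharp}
Let $\Lambda\subset\bbC$ be a lattice of density $D>1$, and let $\Omega:[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. There are $f,g\in\calF^2(\bbC)\setminus\{0\}$ with $\abs f=\abs g$ on $\Lambda$ and
\[
 \abs{f(z)}+\abs{g(z)}\lesssim\rme^{\abs z\Omega(\abs z)},\qquad n_g(r)=O(r\Omega(r)),
\]
such that $P^\sharp f\ne Pg$ for every nonzero function $P=\sum_{\gamma\in\Gamma}c_\gamma\rme^{\gamma z}$ with $\abs{c_\gamma}\lesssim\rme^{-\abs\gamma^2/(2\pi)}$.
\end{theorem}

The condition on $c_\gamma$ says that the terms of the series are bounded in $\calF^2$.

\subsection{Preliminaries on the Fock space}\label{sec:fock}

The space $\calF^2(\bbC^d)$ consists of the entire functions that are square integrable against $\rme^{-\pi\abs z^2}$. They satisfy $\abs{f(z)}\lesssim\rme^{\pi\abs z^2/2}$. The Bargmann transform $\calB:L^2(\bbR^d)\to\calF^2(\bbC^d)$ is unitary, and
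\[
 \abs{\calG u(x,-\omega)}=\abs{\calB u(z)}\rme^{-\pi\abs z^2/2},\qquad z=x+\rmi\omega ;
\]
see \cite[Section~3.4]{Gr}. Our statements therefore translate directly into statements about Gabor magnitudes on the reflected lattice. Exponentials $\rme^{\zeta\cdot z}$ correspond to \emph{Gaussian atoms}, that is, to multiples of time-frequency shifts of the Gaussian.

The unitary maps $f\mapsto\rme^{-\pi\overline a\cdot z-\pi\abs a^2/2}f(z+a)$ act on quotients and zero sets by translation, and ordinary translations preserve exponential type. We therefore assume $z_0=0$ in all proofs.

\subsection{Auxiliary results}

An \emph{exponential sum} is a finite sum $\sum c_\zeta\rme^{\zeta\cdot z}$ with constant coefficients $c_\zeta\neq0$; the $\zeta$ are its \emph{frequencies}. We use four known results, the first three in one variable.

\begin{itemize}
\item[(A)] \cite[Chapters~I and III]{Le} If $v\ne0$ has exponential type at most $N$, its indicator $h_v(\theta):=\limsup_{r\to\infty}r^{-1}\log\abs{v(r\rme^{\rmi\theta})}$ satisfies $h_v(\theta)+h_v(\theta+\pi)\ge0$, and hence $h_v\ge-N$. An entire quotient of functions of exponential type has exponential type. If $Q\neq0$ is an exponential sum, then $h_{vQ}=h_v+h_Q$, and $h_Q(\theta)$ is the maximum of $\Re(\zeta\rme^{\rmi\theta})$ over the frequencies of $Q$.
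\item[(B)] (P\'olya \cite{Po}) A nonzero exponential sum has $pr/(2\pi)+o(r)$ zeroes in $B_r$, where $p$ is the perimeter of the convex hull of its frequencies. The length of a segment is counted twice.
\item[(C)] (Ritt \cite{R2}) An entire quotient of exponential sums is an exponential sum.
\item[(D)] (Feichtinger and Kaiblinger \cite{FK}) The lattices in $\bbR^{2d}$ over which the Gaussian generates a Gabor frame form an open set.
\end{itemize}

\subsection{Notation and terminology}

The product $\gamma\cdot z=\sum\gamma^{(j)}z^{(j)}$ is bilinear. We write $B_r(a)$ for an open ball and $B_r:=B_r(0)$. The density of a shifted lattice is the reciprocal of its covolume, and
\[
 \dens S:=\limsup_{r\to\infty}\frac{\abs{S\cap B_r}}{\abs{\Lambda\cap B_r}},\qquad S\subset\Lambda .
\]
An entire function has \emph{exponential type at most $N$} if it is $O(\rme^{(N+\epsilon)\abs z})$ for every $\epsilon>0$, and it has \emph{exponential type} if this holds for some finite $N$. Zeroes and poles are counted with multiplicity. The symbols $\lesssim$ and $\gtrsim$ hide positive constants, and $C$ may change from line to line.

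\section{Main results}

\subsection{Determining the growth of a quotient from its poles}

In this subsection $d=1$ and $D>1$. The following sampling inequality is in the spirit of \cite{SW}. What matters is that its constant does not depend on $t$.

\begin{lemma}\label{lem:sampling}
Let $0<\alpha<D$ and $H=\abs g\abs F^t$, where $g,F$ are nonzero entire functions and $t\ge1$. If $H(z)\rme^{-\pi\abs z^2\alpha/2}\to0$ at infinity, then
\[
 \sup_{z\in\bbC}H(z)\rme^{-\pi\alpha\abs z^2/2}\le C(\Lambda,\alpha)\sup_{\lambda\in\Lambda}H(\lambda)\rme^{-\pi\alpha\abs\lambda^2/2}.
\]
\end{lemma}

\begin{proof}
Let the supremum on the left be attained at $a$. The subharmonic function
\[
 h(z):=\log H(z)-\log H(a)-\pi\alpha\Re(\overline a(z-a))
\]
satisfies $h(a)=0$ and $h(z)\le\pi\alpha\abs{z-a}^2/2$. Each zero of $H$ carries Riesz mass at least one. If $n(s)$ is the number of distinct zeroes in $B_s(a)$, Jensen's formula thus gives $\int_0^rn(s)s^{-1}\dd s\le\pi\alpha r^2/2$.

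Choose $\delta$ such that the discs $B_\delta(\lambda)$, $\lambda\in\Lambda$, are disjoint. If all those with $\lambda\in B_r(a)$ contained a zero, we would have $n(s)\ge\pi Ds^2-Cs$ for $1\le s\le r$. This is impossible for a large $r=r(\Lambda,\alpha)$. Hence $h$ is harmonic on one of these discs $B_\delta(\lambda)$. The integral of $h$ over $B_{r+\delta}(a)$ is non-negative, so
\[
 \pi\delta^2h(\lambda)\ge-\int_{B_{r+\delta}(a)}h^-\ge-\int_{B_{r+\delta}(a)}h^+\ge-C(\Lambda,\alpha).
\]
Finally, $h(\lambda)-\pi\alpha\abs{\lambda-a}^2/2$ is the logarithm of the ratio of the weighted values of $H$ at $\lambda$ and at $a$.
\end{proof}

The next result plays the role that Earl's theorem has in \cite[Theorem~4]{W25}. It allows $f$ and $g$ to share an arbitrary factor of order two.

\begin{proposition}\label{prop:growth}
Let $f,g\in\calF^2(\bbC)\setminus\{0\}$ satisfy $\abs f=\abs g$ on $\Lambda$. If $f/g$ has $O(r)$ poles in $B_r$, then $f/g=F/G$ with $F$ and $G$ of exponential type.
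\end{proposition}

\begin{proof}
Put $G(z):=z^k\prod(1-z^2/a^2)$, where $a$ runs through the nonzero poles and $k$ is the order of the pole at the origin, if there is one. Then $G$ has exponential type and $F:=Gf/g$ is entire. The means of $\log\abs g$ over $B_r$ increase with $r$, and $\log\abs g\le C+\pi\abs z^2/2$. Therefore
\begin{equation}\label{eq:L1}
 \int_{B_r}\abs[\big]{\log\abs g}\lesssim r^4,\qquad r\ge1 .
\end{equation}
Averaging $\log\abs F=\log\abs{Gf}-\log\abs g$ over $B_{\abs z}(z)$ gives the preliminary bound $\log\abs{F(z)}\le C(1+\abs z^2)$.

Fix $1<\beta<\alpha<D$, and let $H_t:=\abs g\abs F^t$ for $t\ge1$. On $\Lambda$ we have $H_t=\abs g\abs G^t$, so
\begin{equation}\label{eq:Ht}
 H_t(z)\le\exp\big(Ct^2+\pi\beta\abs z^2/2\big)
\end{equation}
for $z\in\Lambda$. We claim that \eqref{eq:Ht} holds on $\bbC$, with a larger $C$ that is still independent of $t$.

Call $t$ \emph{admissible} if $H_t=O(\rme^{\pi\alpha'\abs z^2/2})$ for some $\alpha'<\alpha$. For such $t$ and any $a\in\bbC$, apply Lemma~\ref{lem:sampling} with $g$ replaced by $g\rme^{2\epsilon\overline az}$, where $\epsilon:=\pi(\alpha-\beta)/2$. This gives
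\[
 H_t(a)\rme^{2\epsilon\abs a^2-\pi\alpha\abs a^2/2}\lesssim\rme^{Ct^2}\sup_{\lambda\in\Lambda}\rme^{2\epsilon\Re(\overline a\lambda)-\epsilon\abs\lambda^2}\le\rme^{Ct^2+\epsilon\abs a^2},
\]
which is \eqref{eq:Ht} at $a$. By the preliminary bound on $F$, all of $[t,t+\delta]$ is then admissible, for some $\delta>0$ independent of $t$. As $H_1=\abs{Gf}$, the value $t=1$ is admissible. The claim follows.

Now let $\abs a\ge1$ and $t=\abs a$. Take logarithms in \eqref{eq:Ht}, average over $B_{\abs a}(a)$ and use \eqref{eq:L1}. We obtain $\abs a\log\abs{F(a)}\le C\abs a^2$.
\end{proof}

\subsection{Spaces of functions with a common phase on a lattice}

Now $\Lambda\subset\bbC^d$ is any lattice and $m=2d$. The following lemma combines Taylor truncation with a discrete Remez inequality. Such inequalities are known \cite{Yo}, and a related combination is used in \cite{DGLT}. We include the short proof.

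\begin{lemma}\label{lem:small}
For every $\eta>0$ there are $K\geq1$ and $c,r_0>0$ with the following property. Let $r\ge r_0$ and $a\in\bbC^d$, and let $\Phi(z,z')$ be entire as a function of $(z,\overline{z'})$. If $\Phi(\lambda,\lambda)=0$ for at least $\eta r^m$ points $\lambda\in\Lambda\cap B_r(a)$, then
\[
 \sup_{B_r(a)\times B_r(a)}\abs\Phi\le\rme^{-cr}\sup_{B_{Kr}(a)\times B_{Kr}(a)}\abs\Phi .
\]
\end{lemma}

\begin{proof}
Take a basis $\omega_1,\dots,\omega_m$ of $\Lambda$ and a point $\lambda_0\in\Lambda\cap B_r(a)$. The bijective substitution $z=\lambda_0+\sum x_j\omega_j$, $z'=\lambda_0+\sum\overline{x_j}\omega_j$ makes $\Phi$ an entire function of $x\in\bbC^m$. In these coordinates, $B_r(a)\times B_r(a)$ lies in a polydisc $\mathbb D_b=\{\max_j\abs{x_j}\le b\}$, where $b$ is an integer comparable to $r$. Moreover, $\Phi$ vanishes on a set $A$ that makes up a proportion at least $\eta_1=\eta_1(\eta,\Lambda)>0$ of the grid $\{-b,\dots,b\}^m$.

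We claim that, for $1\le k\le2^{-m}\eta_1b$, every polynomial $T$ of degree at most $k$ satisfies
\begin{equation}\label{eq:remez}
 \max_{\mathbb D_b}\abs T\le C_0^k\max_A\abs T,\qquad C_0=C_0(m,\eta_1)\ge1 .
\end{equation}
For $m=1$, choose $k+1$ points of $A$ with consecutive gaps at least $h:=\lfloor\eta_1b/k\rfloor$. Lagrange interpolation gives \eqref{eq:remez} with the factor
\[
 \sum_{i=0}^k\frac{(2b)^k}{h^k\,i!\,(k-i)!}=\frac{(4b/h)^k}{k!}\le(8\rme/\eta_1)^k .
\]
For $m>1$, a proportion at least $\eta_1/2$ of the slices $\{x_m=j\}$ of the grid meet $A$ in a proportion at least $\eta_1/2$. Use induction in these slices, and then the case $m=1$ in the variable $x_m$.

Let $k:=\lfloor2^{-m}\eta_1b\rfloor$, let $T$ be the Taylor polynomial of $\Phi$ of degree $k$, and let $M$ be the maximum of $\abs\Phi$ on $\mathbb D_{4C_0b}$. Cauchy's estimates on complex lines through the origin give $\abs{\Phi-T}\le(4C_0)^{-k}M$ on $\mathbb D_b$. By \eqref{eq:remez}, we get $\abs\Phi\le(1+C_0^k)(4C_0)^{-k}M\le2^{-k}M$ there.
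\end{proof}

\begin{proposition}\label{prop:dim}
Let $S\subset\Lambda$ with $\dens S>0$, and let $N\ge3$. Let $W$ be a real vector space of entire functions, each of them $O(\rme^{N\abs z})$, such that $u\overline v$ is real on $S$ for all $u,v\in W$. Then
\[
 \dim_\bbR W\le C(\Lambda,S)\,(N\log N)^m .
\]
\end{proposition}

The exponentials $\rme^{\gamma\cdot z}$ with $\gamma\in\Gamma\cap B_N$ show that this is optimal up to the logarithm. The idea of the proof is to place Fekete points for $W$ in a very large ball. A weight forces many of them to positions where $S$ is dense, and there the phase condition keeps them far apart.

\begin{proof}
We may assume that $W$ has a finite basis $u_1,\dots,u_n$. There are $\eta>0$ and arbitrarily large $R$ with $\abs{S\cap B_R}\ge\eta R^m$. We take such an $R$, sufficiently large in terms of $N$ and the basis. Unless they carry the subscript $u$, constants depend only on $\Lambda$ and $S$.

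\emph{Step 1: the weight.} Let $\chi\ge0$ be smooth and supported in $B_1$, with integral one. Put $\rho:=\sum_{\lambda\in S\cap B_R}\chi(\cdot-\lambda)$, so that $0\le\rho\le C$. Let $U:=\mathcal N*\rho$, where $\mathcal N$ is the radial fundamental solution of $\Delta$ on $\bbR^m$; it increases with the radius. The support of $\rho$ is at distance at least $7R/2$ from any $z$ with $\abs z\ge5R$, and within distance $3R$ of any $z'$ with $\abs{z'}\le R$. For such points,
\[
 U(z)-U(z')\ge\eta R^m\big(\mathcal N(7R/2)-\mathcal N(3R)\big)=2c_1R^2
\]
with a constant $c_1>0$. Put $\epsilon:=c_1/36$ and $\varphi:=U-\epsilon\abs z^2+\text{const}$, normalised so that its maximum on $\overline{B_R}$ is zero. Since $\abs{\nabla U}\lesssim R$, we have
\begin{equation}\label{eq:weight}
 \varphi\ge-C_1R^2\ \text{ on }\overline{B_{6R}},\qquad\varphi\ge c_1R^2\ \text{ on }\overline{B_{6R}}\setminus B_{5R}.
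\end{equation}
Let $a\in B_{5R}$ and $\abs{z-a}=h\le R/\rme$. Splitting the integral for $\nabla U$ at distance $2h$ from $a$ gives the usual estimate $\abs{\nabla U(z)-\nabla U(a)}\lesssim h\log(R/h)$. So, if $\varphi_a$ is the first order Taylor polynomial of $\varphi$ at $a$, then
\begin{equation}\label{eq:taylor}
 \abs{\varphi-\varphi_a}\lesssim h^2\log(R/h)\quad\text{on }B_h(a).
\end{equation}

\emph{Step 2: Fekete points.} Let $s:=14N/(c_1R)$, and write $\widetilde u:=u\rme^{-s\varphi}$. Choose $z_1,\dots,z_n\in\overline{B_{6R}}$ and unimodular $\tau_1,\dots,\tau_n$ that maximise
\[
 \abs[\big]{\det\big[\Re(\tau_k\widetilde u_j(z_k))\big]_{j,k=1}^n}.
\]
The functionals $u\mapsto\Re(\tau u(z))$ span the dual of $W$, so the unweighted determinant is nonzero for some configuration that does not depend on $R$. This configuration lies in $B_R$, where $\varphi\le0$. Hence the maximum is at least some $c_u>0$. It is also at most $C_u\exp(6NRn-s\sum_k\varphi(z_k))$. For large $R$ we conclude that
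\[
 \sum_{k=1}^n\varphi(z_k)\le7NRn/s=c_1R^2n/2 .
\]
By \eqref{eq:weight}, at least $c_1n/(2c_1+2C_1)$ of the points $z_k$ lie in $B_{5R}$.

Let $\ell_1,\dots,\ell_n$ be the basis of $W$ with $\Re(\tau_k\widetilde\ell_j(z_k))=\delta_{jk}$. Cramer's rule and maximality give $\abs{\widetilde\ell_j}\le1$ on $\overline{B_{6R}}$. Therefore
\begin{equation}\label{eq:dual}
 \tau_k\widetilde\ell_k(z_k)=1,\qquad\tau_k\widetilde\ell_j(z_k)\in\rmi\bbR\quad(j\ne k).
\end{equation}

\emph{Step 3: $S$ is dense around the inner points.} Let $z_j\in B_{5R}$ and $1\le r\le R$. The subharmonic function $\log\abs{\ell_j}$ is at most $s\varphi$, with equality at $z_j$. So the mean of $\varphi$ over $\partial B_r(z_j)$ is at least $\varphi(z_j)$. As $\Delta\varphi=\rho-2m\epsilon$, Green's formula yields
\[
 \int_0^rt^{1-m}M(t)\dd t\gtrsim r^2,\qquad M(t):=\int_{B_t(z_j)}\rho .
\]
For $0<\theta<1$, the left side is at most $C\theta^2r^2+r(\theta r)^{1-m}M(r)$. A small fixed $\theta$ gives $M(r)\gtrsim r^m$. Hence $\abs{S\cap B_{2r}(z_j)}\ge\eta'(2r)^m$ for a constant $\eta'>0$. Let $K$ and $c$ be the constants of Lemma~\ref{lem:small} for $\eta'$.

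\emph{Step 4: separation.} Put $r:=\delta R/(N\log N)$, where $\delta>0$ is a small constant. Suppose that $z_j\in B_{5R}$ and $\abs{z_j-z_k}\le r$ for some $k\ne j$. Choose a complex affine function $L$ with $\Re L=s\varphi_{z_j}$. By \eqref{eq:taylor},
\[
 E:=\sup_{B_{2Kr}(z_j)}\abs{s\varphi-\Re L}\lesssim sr^2\log(R/r)\lesssim\delta\log(1/\delta)\,r .
\]
We fix $\delta$ so small that $2Kr\le R/\rme$ and $4E\le cr$. The function
\[
 \Phi(z,z'):=\Big(\ell_j(z)\overline{\ell_k(z')}-\ell_k(z)\overline{\ell_j(z')}\Big)\rme^{-L(z)-\overline{L(z')}}
\]
vanishes at $(\lambda,\lambda)$ for all $\lambda\in S$, and $\abs\Phi\le2\rme^{2E}$ for $z,z'\in B_{2Kr}(z_j)$. By Step~3 and Lemma~\ref{lem:small},
\[
 \abs[\Big]{\widetilde\ell_j(z)\overline{\widetilde\ell_k(z')}-\widetilde\ell_k(z)\overline{\widetilde\ell_j(z')}}\le2\rme^{4E-2cr}<\tfrac12,\qquad z,z'\in B_{2r}(z_j),
\]
when $R$ is large. By \eqref{eq:dual}, the left side equals $2\abs{\widetilde\ell_j(z_k)}$ at $(z_k,z_k)$, and it is at least $1-\abs{\widetilde\ell_j(z_k)}$ at $(z_j,z_k)$. These two numbers cannot both be less than $1/2$.

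The points $z_k$ in $B_{5R}$ are thus $r$-separated. By Step~2 and a comparison of volumes, $n\lesssim(R/r)^m\lesssim(N\log N)^m$.
\end{proof}

\begin{remark}\label{rem:zeros}
A nonzero function $v$ of exponential type vanishes only on a subset of $\Lambda$ of density zero. Otherwise, Proposition~\ref{prop:dim} would apply to the infinite-dimensional space of polynomial multiples of $v$.
\end{remark}

\subsection{Main result: every ambiguity of linear growth is a flip}

For $d=1$, the next lemma is essentially due to Ritt \cite{R1}. The proof adapts his use of exponential series to several variables.

\begin{lemma}\label{lem:ritt}
A meromorphic function $\psi$ on $\bbC^d$ that is algebraic over $\calP$ is a quotient of exponential sums with frequencies in $p^{-1}\Gamma$, for some positive integer $p$.
\end{lemma}

\begin{proof}
For a suitable nonzero $A\in\calP$, the monic minimal polynomial $M(X,y)$ of $E:=A\psi$ has coefficients in $\calP$. There is an $N$ such that all roots of $M(X,\cdot)$ are $O(\rme^{N\abs z})$ whenever $X\in(\bbC\setminus\{0\})^m$ satisfies $\abs{X_j}=\abs{\rme^{\gamma_j\cdot z}}$ for all $j$. We then say that $X$ \emph{lies over} $z$. In particular, $E$ is entire and $O(\rme^{N\abs z})$.

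Choose a unit vector $\xi\in\bbC^d$ such that $\gamma\mapsto\Re(\gamma\cdot\xi)$ is injective on $\Gamma$. The discriminant of $M$ is a nonzero Laurent polynomial. If $\epsilon\in(0,1)$ is small and $t_0$ is large, one of its monomials dominates the sum of the others over the convex open set
\[
 V:=\{t\xi'\mid t>t_0,\ \abs{\xi'-\xi}<\epsilon\}.
\]
The points that lie over $V$ form a Reinhardt domain homeomorphic to the product of $V$ and an $m$-torus. The roots of $M$ form an unbranched covering of this domain. The substitution $X_j=T_j^p$, with $p=(\deg_yM)!$, makes the covering trivial, so each root is a Laurent series in $T$. Consequently,
\[
 E(z)=\sum_{\zeta\in p^{-1}\Gamma}c_\zeta\rme^{\zeta\cdot z},\qquad z\in V,
\]
and this series and its termwise derivatives converge absolutely. Cauchy's estimates give $\abs{c_\zeta}\rme^{\Re(\zeta\cdot z)}\lesssim\rme^{N\abs z}$ on $V$. Letting $z=t\xi'$ tend to infinity, we see that $c_\zeta\ne0$ implies $\Re(\zeta\cdot\xi)+\epsilon\abs\zeta\le2N$. The numbers $\Re(\zeta\cdot\xi)$ with $c_\zeta\neq0$ are distinct, and by this inequality only finitely many of them lie above any given level.

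Let $Z$ be the finite set of $\zeta$ with $c_\zeta\ne0$ and $\Re(\zeta\cdot\xi)\ge-N-1$. The entire function
\[
 t\mapsto\prod_{\zeta\in Z}\Big(\frac{\mathrm d}{\mathrm dt}-\zeta\cdot\xi\Big)E(t\xi)
\]
has exponential type at most $N$ and is $O(\rme^{-(N+1)t})$ as $t\to+\infty$. By (A), it is zero. If some $\zeta\notin Z$ had $c_\zeta\ne0$, the series of this function would have a nonzero dominant term as $t\to+\infty$. Hence $E$ is the finite sum over $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $u:=\rmi(F-G)$ and $v:=F+G$. Then $\Im(u\overline v)=\abs F^2-\abs G^2$ vanishes on $S$. If $v=0$, then $F/G=-1$ is the flip with $P=\rmi$. So assume $v\ne0$, and let $\psi:=u/v$. If $\psi=B/A$, where $A,B\in\calP$ have real coefficients, then
\[
 \frac FG=\frac{v-\rmi u}{v+\rmi u}=\frac{A-\rmi B}{A+\rmi B}
\]
is a flip. We will find such a representation with respect to $\Lambda_*$.

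For a positive integer $k$, consider the family
\[
 \rme^{\gamma\cdot z}u^jv^{k-j},\qquad\gamma\in\Gamma\cap B_k,\quad0\le j\le k .
\]
It has $\gtrsim k^{m+1}$ members. Its real span satisfies the hypotheses of Proposition~\ref{prop:dim} with $N\lesssim k$, and so has dimension $O((k\log k)^m)$. For large $k$ there is therefore a linear relation. Dividing it by $v^k$ shows that $\psi$ is algebraic over $\calP$. By Lemma~\ref{lem:ritt}, $\psi=Q(T(z))$, where $T(z):=(\rme^{\gamma_j\cdot z/p})_{j=1}^m$ and $Q=Q_1/Q_2$ is a quotient of polynomials.

The map $\vartheta(\lambda):=(\rme^{-2\rmi\Im(\gamma_j\cdot\lambda)/p})_{j=1}^m$ is a homomorphism from $\Lambda$ onto the group $\Theta$ of $m$-tuples of $p$-th roots of unity. With coordinatewise multiplication, $\overline{T(\lambda)}=\vartheta(\lambda)T(\lambda)$. For $\theta\in\Theta$, define
\[
 J_\theta(T):=Q_1(T)Q_2^\sharp(\theta T)-Q_2(T)Q_1^\sharp(\theta T),
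\]
where $\sharp$ again conjugates coefficients. If $\lambda\in S$ and $v(\lambda)\ne0$, then $Q_1\overline{Q_2}=\psi\abs{Q_2}^2$ is real at $\lambda$. This means that $J_{\vartheta(\lambda)}(T(\lambda))=0$. We apply Remark~\ref{rem:zeros} to $v$ and to those functions $J_\theta(T(z))$ that are not identically zero. It follows that, up to a set of density zero, $S$ is contained in
\[
 \Lambda_*:=\{\lambda\in\Lambda\mid Q(T)=Q^\sharp(\vartheta(\lambda)T)\text{ as rational functions of }T\}.
\]
So $\Lambda_*$ is not empty. It is a coset of the subgroup of all $\lambda$ with $Q^\sharp(\vartheta(\lambda)T)=Q^\sharp(T)$, which contains $p\Lambda$. Thus $\Lambda_*$ is a shifted lattice, of index at most $1/\dens S$.

If $\dens S>1/2$, then $\Lambda_*=\Lambda$. In this case $Q=Q^\sharp$, and $Q$ is invariant under $\Theta$. So $Q$ is a rational function of the $X_j=T_j^p$ with real coefficients, as required. In general, $Q_1(T(z))\overline{Q_2(T(z))}$ is real on all of $\Lambda_*$. We then apply the case just proved, with $Q_1(T(z))$ and $Q_2(T(z))$ in place of $u$ and $v$, and with $\Lambda_*$ in place of both $S$ and $\Lambda$.
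\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Flips have $O(r)$ poles by (B). Conversely, if $f/g$ has $O(r)$ poles, write $f/g=F/G$ as in Proposition~\ref{prop:growth}. Then $\abs F=\abs G$ on $S:=\{\lambda\in\Lambda\mid g(\lambda)\ne0\}$. Jensen's formula gives $\liminf_{r\to\infty}n_g(r)/(\pi r^2)\le1$, so $\dens S\ge1-1/D$. This is positive, and it exceeds $1/2$ if $D>2$. If $n_g(r)=O(r)$, then $\dens S=1$. Theorem~\ref{thm:rigid} completes the proof.
\end{proof}

\subsection{Applications to Gabor phase retrieval}

For $d=1$, the map $z\mapsto(X_1,X_2)$ is injective. By B\'ezout's theorem, two coprime elements of $\calP$ therefore have only finitely many common zeroes in $\bbC$.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
1. If $P/P^\sharp$ is reduced, the zeroes of $P$ in $\Lambda$ are also zeroes of $P^\sharp$, so there are finitely many. At all other points of $\Lambda$ the flip has modulus one. A solution is nonzero because $g$ does not vanish on all of $\Lambda$, so it has the stated form by Theorem~\ref{thm:main}.

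It remains to show that $f=gP/P^\sharp$ belongs to $\calF^2$ whenever it is entire. Let $\mu(a):=\max_\gamma\abs{c_\gamma\rme^{\gamma a}}$, where the $c_\gamma$ are the coefficients of $P$. The functions $P^\sharp(a+\cdot)/\mu(a)$, $a\in\bbC$, lie in a compact set of nonzero exponential sums with frequencies in a fixed finite set. Hence every $a$ is the centre of a circle of radius at most one on which $\abs{P^\sharp}\gtrsim\mu(a)\gtrsim\abs P$, uniformly in $a$. The maximum principle for $f(z)\rme^{-\pi\overline az}$ and the sub-mean value inequality give
\[
 \abs{f(a)}^2\rme^{-\pi\abs a^2}\lesssim\max_{\abs{z-a}\le1}\abs{g(z)}^2\rme^{-\pi\abs z^2}\lesssim\int_{B_2(a)}\abs{g(z)}^2\rme^{-\pi\abs z^2}\dd z .
\]
Integration in $a$ shows that $f\in\calF^2$.

2. Take finitely many inequivalent solutions, and let $Q$ be the least common multiple of the denominators of their reduced flips. With finitely many exceptions, a zero of $Q$ is a pole of the same order of one of these flips. Thus $n_Q(r)\le n_g(r)+O(1)$. Each irreducible factor of $Q$ has two frequencies at distance at least $\pi/w$. By (B), it has at least $r/w-o(r)$ zeroes in $B_r$. So $Q$ has at most $\nu w$ irreducible factors, counted with multiplicity, and at most $2^{\lfloor\nu w\rfloor}$ divisors up to units. The units are the functions $c\rme^{\gamma z}$, and multiplying $P^\sharp$ by one of them changes the flip only by a unimodular constant. This proves the bound.

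If $\gamma\in\Gamma$ has length $\pi/w$, then $g=\prod_{j=1}^k(\rme^{\gamma z}-\rmi j)$ has $\nu w=k$. Its $2^k$ solutions $\prod_{j=1}^k(\rme^{\gamma z}\pm\rmi j)$ are inequivalent.
\end{proof}

For finite sums of Gaussian atoms, recoverability reduces to the factorisation of one polynomial in two variables. Grouping the frequencies into cosets of $\Gamma$, we can write any nonzero exponential sum as
\begin{equation}\label{eq:atoms}
 g=\sum_{j=1}^k\rme^{\zeta_jz}G_j,\qquad0\ne G_j\in\calP,\qquad\zeta_i-\zeta_j\notin\Gamma\ \ (i\ne j).
\end{equation}

\begin{corollary}\label{cor:atoms}
Let $d=1$ and $D>1$. Let $g$ be as in \eqref{eq:atoms}, and put $G:=\gcd(G_1,\dots,G_k)$. The solutions for $g$ are exactly the functions $gP/P^\sharp$ such that $P^\sharp$ divides $G$. Hence $g$ is recoverable if and only if every irreducible factor of $G$ has real coefficients up to a constant factor.
\end{corollary}

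\begin{proof}
A solution $f=gP/P^\sharp$, with a reduced flip, is an exponential sum by (C). Comparing cosets in $P^\sharp f=Pg$ shows that $P^\sharp$ divides every $PG_j$, and so it divides $G$. Conversely, if $P^\sharp$ divides $G$, then $g=vP^\sharp$ for an exponential sum $v$, and $vP$ is a solution. Finally, $P/P^\sharp$ is constant exactly when $P$ has real coefficients up to a constant factor.
\end{proof}

In particular, $g$ is recoverable as soon as one of its frequencies is congruent to no other modulo $\Gamma$. The conditions on the type in \cite[Corollary~2 and Proposition~2]{W25} were shown there to match for rectangular lattices. We obtain the threshold for all lattices.

\begin{corollary}
Let $d=1$ and $D>1$. All functions of exponential type at most $\kappa$ are recoverable if and only if $2\kappa w<\pi$.
\end{corollary}

\begin{proof}
The zero function is recoverable by Jensen's formula. Suppose that $g\ne0$ has type at most $\kappa$ and has a solution $gP/P^\sharp$ with a nonconstant reduced flip. Then $qg=vP^\sharp$ for some polynomial $q\ne0$ and some entire $v$. By (A),
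\[
 2\kappa\ge h_g(\theta)+h_g(\theta+\pi)\ge h_{P^\sharp}(\theta)+h_{P^\sharp}(\theta+\pi),
\]
and the right side is at least $\pi/w$ for some $\theta$. Conversely, take $\gamma\in\Gamma$ of length $\pi/w$. The functions $\rme^{-\gamma z/2}\pm\rmi\rme^{\gamma z/2}$, which are the counterexamples of \cite{AW}, have type $\pi/(2w)$.
\end{proof}

We turn to signals of several variables. The class below contains the transforms of all compactly supported and all bandlimited signals on $\bbR^d$.

\begin{corollary}\label{cor:dim}
Let $\Lambda\subset\bbC^d$ be a shifted lattice that is a sampling set for $\calF^2(\bbC^d)$, that is, one whose Gaussian Gabor system is a frame. Let $g=\rme^qG\in\calF^2(\bbC^d)$, where $q$ is a holomorphic quadratic form and $G\ne0$ has exponential type. Then every solution for $g$ is the product of $g$ and a flip of $\Lambda$.
\end{corollary}

\begin{proof}
By (D) and a dilation, $\Lambda$ is also a sampling set for the weight $\rme^{-\pi\alpha\abs z^2}$, for some $\alpha>1$. We have $\Re q\le\pi\abs z^2/2$, since otherwise $G$ would decay like a Gaussian in an open cone and vanish by (A). So $V(z):=\pi\alpha\abs z^2/2-\Re q(z)$ is a positive definite quadratic form.

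Let $f$ be a solution and $F:=\rme^{-q}f$. For $a\in\bbC^d$, choose a complex affine $L$ with $\Re L(z)=V(z)-V(z-a)$. Then $\abs{f\rme^L}\rme^{-\pi\alpha\abs z^2/2}=\abs F\rme^{-V(z-a)}$, and this function is square integrable because $\alpha>1$. The pointwise bound and the sampling inequality for $f\rme^L$ give, uniformly in $a$,
\[
 \abs{F(a)}^2\lesssim\sum_{\lambda\in\Lambda}\abs{G(\lambda)}^2\rme^{-2V(\lambda-a)}\lesssim\rme^{C\abs a}.
\]
Thus $F$ has exponential type. It is nonzero by Remark~\ref{rem:zeros}, and Theorem~\ref{thm:rigid} applies with $S=\Lambda$.
\end{proof}

\subsection{New counterexamples and the necessity of the hypotheses}

The counterexamples of Theorem~\ref{thm:sharp} come from a series of real rational functions of $X_1$ and $X_2$. Their polar curves accumulate in $(\bbC\setminus\{0\})^2$, although their poles in the $z$-plane do not.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
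Replace $\Omega(r)$ by $\min\{\Omega(r/2),1+\sqrt r\}$. The growth bound for the new $\Omega$ implies $f,g\in\calF^2$ and, by Jensen's formula, the bound on $n_g$ for the original one. Write $X=\rme^{\gamma_1z}$ and $Y=\rme^{\gamma_2z}$, and note that $\Lambda$ is exactly the set where both are real.

\emph{Construction.} Choose distinct numbers $x_n\in[1,2]\setminus X(\Lambda)$. The zeroes of $X-x_n$ are $a_{n,k}=(\log x_n+2\pi\rmi k)/\gamma_1$, $k\in\bbZ$. They are not in $\Lambda$, so $y_{n,k}:=Y(a_{n,k})$ is not real. Since $\Gamma$ has covolume $\pi^2D$, the numbers $\log\abs{y_{n,k}}$, $k\in\bbZ$, form an arithmetic progression with spacing
\[
 b:=2\pi\abs{\Im(\gamma_2/\gamma_1)}=2\pi^3D/\abs{\gamma_1}^2 .
\]
For radii $R_n\ge1$ to be chosen, put
\[
 \psi_n:=\frac1{X-x_n}\prod_{k:\,\abs{a_{n,k}}<R_n}(Y-y_{n,k})(Y-\overline{y_{n,k}}),\qquad
 v_n:=\prod_{k:\,\abs{a_{n,k}}\ge R_n}\Big(1-\frac{z^2}{a_{n,k}^2}\Big).
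\]
Then $\psi_n$ is finite and real on $\Lambda$. Its poles are simple, and they are exactly the $a_{n,k}$ with $\abs{a_{n,k}}\ge R_n$. Their counting function is $O(t)$, uniformly in $n$, and vanishes below $R_n$. For $\abs z=r$, it follows that
\[
 \log\abs{v_n(z)}\le C\int_{R_n}^\infty\frac{r^2}{t^2+r^2}\dd t\le C_2\,r\min\{1,r/R_n\}.
\]
Choose the radii so that $R_{n+1}\ge2R_n$ and $\Omega(R_n)\ge2C_2(n+2)$. Then $v:=\prod_nv_n$ is a nonzero entire function, and $v$ and all the $v/v_n$ are $O(\rme^{\abs z\Omega(\abs z)/2})$, uniformly in $n$. By (A), each $v_n\psi_n$ has exponential type. We may thus pick $\epsilon_n>0$ with $\epsilon_n\abs{v_n\psi_n}\le2^{-n}\rme^{\abs z\Omega(\abs z)/2}$. Define
\[
 u:=\sum_{n=1}^\infty\epsilon_nv\psi_n,\qquad f:=v-\rmi u,\qquad g:=v+\rmi u .
\]
These functions are entire and obey the growth bound. As $u\overline v$ is real on $\Lambda$, we have $\abs f=\abs g$ there. The pole sets of the $\psi_n$ are disjoint, so termwise integration shows that $u/v$ has a nonzero residue at every pole of every $\psi_n$. In particular, $f$ and $g$ are nonzero.

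\emph{No series produces this pair.} Suppose that $P^\sharp f=Pg$, and write $P=A-\rmi B$, where the series $A$ and $B$ have real coefficients. Then $Au=Bv$, so $A$ vanishes at the poles of $u/v$. Regard $A$ as a Laurent series $A(x,y)$ on $(\bbC\setminus\{0\})^2$. If $\abs x=\abs{X(z)}$ and $\abs y=\abs{Y(z)}$, then
\begin{equation}\label{eq:series}
 \abs{A(x,y)}\lesssim\sum_{\gamma\in\Gamma}\rme^{-\abs\gamma^2/(2\pi)+\Re(\gamma z)}\lesssim\rme^{\pi\abs z^2/2}.
\end{equation}
Fix $n$. The function $A(x_n,\cdot)$ has real coefficients, so it vanishes at both $y_{n,k}$ and $\overline{y_{n,k}}$ for all large $k$. Suppose that it is not identically zero, and let $I(t)$ be the mean of $\log\abs{A(x_n,y)}$ over $\abs y=\rme^t$. By Jensen's formula, $I$ is convex, and its slope jumps by at least two at $t_k:=\log\abs{y_{n,k}}$ for all large $k$. Hence
\[
 I(t_k)\ge bk^2-O(k)=2\pi^3Dk^2/\abs{\gamma_1}^2-O(k).
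\]
On the other hand, \eqref{eq:series} with $z=a_{n,k}$ gives $I(t_k)\le2\pi^3k^2/\abs{\gamma_1}^2+O(1)$. This contradicts $D>1$.

So $A(x_n,\cdot)=0$ for all $n$. The $x_n$ accumulate in $[1,2]$, which forces $A=0$. Then $Bv=0$, and $P$ is the zero function.
\end{proof}

The quotient $f/g$ just constructed is not a flip of a shifted sublattice either. Indeed, $g$ has $o(r^2)$ zeroes, so Theorem~\ref{thm:rigid} would then make it a flip of $\Lambda$.

\begin{remark}
Neither of the two density constants can be lowered.
\begin{enumerate}
\item If $D<1$, some nonzero $h\in\calF^2$ vanishes on $\Lambda$ \cite{SW}. All functions $g+ch$, $c\in\bbC$, are then solutions for $g$, so Theorem~\ref{thm:list} fails.
\item If $1<D<2$, one cannot always take $\Lambda_*=\Lambda$ in Theorem~\ref{thm:main}. Let $\Lambda_1\subset\Lambda$ be a sublattice of index two. The coset $\Lambda\setminus\Lambda_1$ has density $D/2<1$, so some nonzero entire $h$ vanishes on it and is $O(\rme^{\pi\beta\abs z^2/2})$ with $\beta<1$. For $\gamma\in\Gamma(\Lambda_1)\setminus\Gamma(\Lambda)$, the functions $h\cdot(1\pm\rmi\rme^{\gamma z})$ lie in $\calF^2$ and have the same modulus on $\Lambda$. Their quotient is a flip of $\Lambda_1$. It is not a flip of $\Lambda$, because $\rme^{\gamma z}$ is purely imaginary on $\Lambda\setminus\Lambda_1$, so that the quotient has modulus one at no point of this coset.
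\end{enumerate}
\end{remark}

\end{document}
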